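# The Cost of Pooling Awareness: Lattice Breadth and Rounds of Disclosure

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the rent needed to pool awareness in conditionally dominant strategies, with anticipated participation, when an expected welfare loss of $\eta$ is tolerated. A single object is allocated among a fixed number of bidders. Base values are independent with bounded densities, and contingencies shift values by independent, mean-zero, sub-Gaussian amounts of bounded total scale. Over awareness lattices of breadth $b$, the worst-case least rent has order $b/\sqrt\eta$ for small $\eta$, however many contingencies there are. If a bidder's awareness is raised at most $r$ times, for fixed $r$, the order is $b\,\eta^{-1/(2-2^{1-r})}$ up to a logarithmic factor. The upper bounds come from an auction that passes on random samples of the reported contingencies and caps bid revisions. The lower bounds cover adaptive and randomized mechanisms with arbitrary messages.

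## 1. Introduction

A bidder who has thought of a contingency that her rivals have overlooked may lose by mentioning it. Pram and Schipper (2025) address this problem with dynamic elaboration mechanisms. A mediator collects reports, announces the pooled awareness level, and asks everybody to elaborate. A bonus rewards the agent who raised awareness. Under truth-telling, awareness is raised once and play ends after three stages.

The bonus can be large. It is defined by a recursion that adds a worst-case gain from concealment at each step of a chain of awareness levels. Describing a project in finer detail lengthens these chains, even if the new details hardly matter. Pram and Schipper's supplementary appendix deals with contingencies that are entirely irrelevant. We ask about those that are nearly irrelevant. *If a small welfare loss is tolerated, which feature of the awareness lattice determines the rent? And does it help to pass awareness on in installments?* The second question has a practical counterpart in procurement, where buyers often issue several addenda and invite revised offers after each.

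We answer both questions for single-object auctions with itemized values and a fixed number of bidders. Expected performance is evaluated under Assumption 1 below, which makes the effects of contingencies independent and unbiased. Incentives are belief-free.

The relevant feature is the lattice's *breadth* $b$, the largest number of elements ever needed to generate a join. At a fixed small loss $\eta$, the worst-case rent on every finite lattice lies between two increasing affine functions of $b$, whatever its height. Installments help. In the worst case over lattices of breadth $b$, the least rent has the following order as $\eta\to0$, up to a logarithmic factor in the first three columns.

| Rounds of disclosure | 1 | 2 | 3 | unlimited |
|---|---|---|---|---|
| Least rent | $b\,\eta^{-1}$ | $b\,\eta^{-2/3}$ | $b\,\eta^{-4/7}$ | $b\,\eta^{-1/2}$ |

Thus a single announcement, which suffices to pool awareness, is far from the cheapest way of doing so.

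Three obstacles arise. First, the mediator must decide what to omit without knowing what else could have been reported. He samples the reported contingencies and announces their join. Breadth controls how much such a sample misses.

Second, dominance must hold against rivals who react arbitrarily to announcements. We cap bid revisions and shrink the caps from round to round. A contingency that affects only a late announcement can move prices only a little, so it needs only a small reward.

Third, a lower bound must cover mechanisms that adapt disclosure to bids. We construct a rival who, on hearing of a particular contingency, redraws part of the information she has not yet reported. Her behavior has the same distribution as truth-telling, yet it forces a rent commensurate with the uncertainty remaining at that moment.

Section 2 presents the model. Sections 3 and 4 prove the upper and lower bounds, and Section 5 combines them. Section 6 shows that ex-post equilibrium is cheaper than dominance. Section 7 discusses limitations.

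### 1.1 Related Literature

The awareness lattice, the solution concept and the participation constraint come from Pram and Schipper (2025), who require exact efficiency and do not minimize the bonus. Herweg and Schmidt (2020) study rewards for reporting design flaws in procurement. Li and Schipper (2024) study disclosure by a fully aware seller, and Francetich and Schipper (2025) study screening by an unaware principal. Piermont (2024) also finds a role for repeated revelation. There an expert reveals gradually in response to contract proposals, whereas our bidders reveal everything at once and the mediator delays. We know of no earlier bounds relating the rent to welfare loss, breadth or rounds.

Several tools are borrowed. Taking the join of a sample is the closure algorithm of learning theory (Helmbold, Sloan and Warmuth, 1990; Auer and Ortner, 2007; Darnstädt, 2015). Lemma 1 adapts the sample-splitting argument of Bousquet et al. (2020). The exponent $1/(2-2^{1-r})$ also appears in batched bandit problems (Perchet et al., 2016; Gao et al., 2019), from which we take the spacing of rounds and a pigeonhole argument for adaptive schedules. Opponents who switch behavior after a revealing message are a known source of the gap between dominance and ex-post equilibrium (Dobzinski, Ron and Vondrák, 2022). The counting argument in Section 6 follows Matoušek (1995).

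## 2. Model

### 2.1 Itemized Payoff Types

Let $L$ be a finite lattice of awareness levels with at least two elements, order $\trianglelefteq$ and least element $\underline\ell$. The empty join is $\underline\ell$. The *breadth* of $L$ is the least $b$ such that every subset of $L$ contains at most $b$ elements with the same join.

There is a finite set $C$ of contingencies. Each $c\in C$ has a level $\lambda(c)\neq\underline\ell$ needed to describe it and a scale $s_c>0$. Write
$$C(\ell)=\{c:\lambda(c)\trianglelefteq\ell\},\qquad \mu(\ell)=\sum_{c\in C(\ell)}s_c^2 .$$

One object must be allocated to one of $n\ge2$ agents with quasilinear utilities. A payoff type of agent $i$ at level $\ell$ consists of a real base value $t_{i0}$ and real effects $(t_{ic})_{c\in C(\ell)}$. Projections delete coordinates. Her value at level $\ell$ is
$$v_i^\ell=t_{i0}+\sum_{c\in C(\ell)}t_{ic}.$$
Reading values as negative costs gives a procurement problem. Agent $i$ starts at a privately known level $\ell_i$ and perceives her type at her current level. The *pooled level* is $\bigvee_i\ell_i$.

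**Example 1.** A project has $b$ technical areas. Each has $N$ issues, and understanding an issue requires understanding the earlier ones in its area. Then $L=\{0,\dots,N\}^b$ has height $bN$ and breadth $b$. The three-item example of Pram and Schipper has $b=3$ and $N=1$. □

**Assumption 1 (Unbiased contingencies).** The scales satisfy $\sum_c s_c^2\le1$. For each agent $i$, the effects $t_{ic}$ are independent across $c$, and $\mathbb E e^{at_{ic}}\le e^{a^2s_c^2/2}$ for all real $a$. The base values are integrable, independent of each other and of all effects, and have densities bounded by one.

Effects may be correlated across agents. An *environment* on $L$ consists of contingencies and a prior satisfying Assumption 1.

### 2.2 Mechanisms, Loss and Rent

In a *mechanism*, the mediator draws a private random seed and exchanges private messages with the agents over finitely many stages. He then chooses the winner and the transfers.

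Every message has a level. Nobody can send a message unless its level is weakly below his or her current awareness. Receiving a message joins its level to the recipient's awareness. The mediator starts at $\underline\ell$. Messages are otherwise arbitrary, and their availability does not depend on base values or effects. We assume throughout that all maps are measurable and that the expected transfers used below are finite.

A mechanism prescribes a strategy to each agent. A *disclosure* is a message that strictly raises an agent's awareness. A mechanism has *$r$ rounds* if no agent receives more than $r$ disclosures under the prescribed strategies. Other stages are not counted.

**Definition 1 (Admissibility).** A mechanism is *admissible* if it satisfies the following, with expectations taken over the seed.

1. *Conditional dominance.* Consider an information set consistent with agent $i$'s prescribed strategy, at which her level is $k$. Her prescribed continuation maximizes expected utility, evaluated at $v_i^k$. This holds for all opponents' strategies, types and awareness levels weakly below $k$ that are consistent with the information set.
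2. *Anticipated participation.* At her initial information set, her expected utility is nonnegative for all such types and levels when everybody follows the prescribed strategies.

**Definition 2 (Loss and rent).** Fix an awareness profile with pooled level $\ell$, and let agents follow the prescribed strategies. Let $w$ be the winner and $u_i$ agent $i$'s utility evaluated at $v_i^\ell$. The *loss* and the *rent* are
$$\mathbb E\big[\max_i v_i^\ell-v_w^\ell\big]\qquad\text{and}\qquad \max_i\ \mathbb E\big[u_i-(v_i^\ell-\max_{i'\ne i}v_{i'}^\ell)^+\big].$$
The loss and rent of a mechanism are the maxima of these quantities over awareness profiles.

The rent is what an agent receives beyond her payoff in a second price auction with commonly pooled awareness. The definition does not depend on who finances it.

## 3. Implementation with Sampled Addenda

Fix an upper bound $b$ on the breadth and numbers $1=D_0>D_1>\dots>D_r>0$ with $D_j\le D_{j-1}/2$. Define revision caps and their tail sums by
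$$\kappa_j=4D_{j-1}\ln(D_{j-1}/D_r),\qquad K_j=\sum_{h=j}^r\kappa_h .$$

Independently across $c$ and $j=1,\dots,r$, contingency $c$ receives a *$j$-mark* with probability $1-\exp(-4bs_c^2/D_j^2)$. Let $M_j$ be the set of contingencies with an $h$-mark for some $h\le j$. Put $\rho_0(\ell)=\underline\ell$ and
$$\rho_j(\ell)=\bigvee\{\lambda(c):c\in M_j\cap C(\ell)\}.$$
The *bounty* of $c$ is $2K_j$ for the least $j$ with $c\in M_j$, and zero if $c$ has no mark. Let $B(\ell)$ be the total bounty of $C(\ell)$.

**Definition 3 (Sampled Addendum Auction).**

- *Stage 0.* Each agent reports a level $\ell_i'$ and a sealed bid. Let $\ell=\bigvee_i\ell_i'$ and $\ell'_{-i}=\bigvee_{i'\ne i}\ell'_{i'}$.
- *Stage $j=1,\dots,r$.* The mediator announces $\rho_j(\ell)$ to everybody. Each agent may privately change her bid by at most $\kappa_j$.
- *Stop.* The highest final bid wins, with ties broken by index, and pays the second highest. An agent with $\ell_i'=\ell$ also receives the bonus $B(\ell)-B(\ell'_{-i})$.

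Agents are prescribed to report their level and value truthfully, and then to move their bids as close to their current values as the caps allow.

At most one agent receives a positive bonus. Marks need only be drawn for reported contingencies, so the mediator need not know $C$ in advance. Announcements also do not betray that more is being withheld. For $h\le j$ we have $\rho_h(\ell_i\vee\rho_j(\ell))=\rho_h(\ell)$, so at stage $j$ an agent can explain all she has heard within her own awareness.

**Lemma 1.** *For $\ell\in L$ and $0\le j\le r$, the omitted mass $G_j=\mu(\ell)-\mu(\rho_j(\ell))$ satisfies $\mathbb E\exp(G_j/D_j^2)\le5$.*

*Proof.* For $j=0$ use $G_0\le1$. For $j\ge1$, generate the $j$-marks as the union of $2b$ independent batches, each marking $c$ with probability $1-\exp(-2s_c^2/D_j^2)$. Let $k\trianglelefteq\rho_j(\ell)$ be the join of the levels of the $j$-marked contingencies in $C(\ell)$. By the definition of breadth, some set of $b$ batches already generates $k$. The other batches then mark nothing in $C(\ell)\setminus C(k)$.

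Condition on a fixed set of $b$ batches, and let $k'$ be the join they generate. The other batches miss $C(\ell)\setminus C(k')$ with probability $\exp(-2b(\mu(\ell)-\mu(k'))/D_j^2)$. A union bound gives
$$\Pr(G_j>yD_j^2)\le\binom{2b}{b}e^{-2by}\le(4e^{-2y})^b .$$
Being a probability, the left side is at most $4e^{-2y}$. Hence the expectation is at most $1+\int_0^\infty4e^{-y}dy=5$. □

**Theorem 1.** *In every environment on a lattice of breadth at most $b$, the sampled addendum auction is admissible, and Definition 1 holds for every realization of the marks. Its loss is at most $40n^2D_r^2$. Its rent is at most*
$$64\,b\sum_{j=1}^r\frac{D_{j-1}}{D_j^2}\ln\frac{D_{j-1}}{D_r}+7\sqrt n\,D_r .$$

*Proof.* Fix the marks and the opponents' strategies. There are two kinds of information sets.

*Case 1: Stage $j\ge1$.* In the game agent $i$ perceives, her value will not change again. The bonus is determined, and her bids affect neither the announcements nor the others' bids. Her attainable final bids form an interval, and the prescribed strategy reaches the point of this interval closest to her value. That bid is weakly dominant in a second price auction.

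*Case 2: Stage 0.* In the game she perceives, $\ell'_{-i}\trianglelefteq\ell_i$. Truth-telling yields
$$(v_i^{\ell_i}-P)^++B(\ell_i)-B(\ell'_{-i}),$$
where $P$ is the highest opposing final bid. This is nonnegative, which proves participation.

A deviation produces some pooled report $k\trianglelefteq\ell_i$ and a highest opposing final bid $P'$. It yields at most $(v_i^{\ell_i}-P')^++B(k)-B(\ell'_{-i})$. So it suffices to show that $|P-P'|\le B(\ell_i)-B(k)$.

If no announcement changes, then $P=P'$. Otherwise let $j$ be the first stage with $\rho_j(k)\ne\rho_j(\ell_i)$. The opponents' bids agree through stage $j-1$, so $|P-P'|\le2K_j$. Some member of $M_j$ lies in $C(\ell_i)\setminus C(k)$, and its bounty is at least $2K_j$. This proves dominance.

*Loss.* Fix an awareness profile with pooled level $\ell$. Let $Y$ be the sum of an agent's effects over a subset of $C(\ell)\setminus C(\rho_j(\ell))$ determined by the marks. Assumption 1, Lemma 1 and Jensen's inequality give
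$$\mathbb Ee^{|Y|/D_j}\le2\,\mathbb Ee^{G_j/(2D_j^2)}<5 .$$
Integrating the resulting tail bound gives
$$\mathbb E\big[((|Y|-aD_j)^+)^2\big]\le10D_j^2e^{-a}\qquad(a\ge0).\tag{1}$$

Let $x_j=v_i^{\ell_i\vee\rho_j(\ell)}$ and let $\beta_j$ be agent $i$'s bid after stage $j$. Then $\beta_0=x_0$ and
$$|\beta_j-x_j|\le|\beta_{j-1}-x_{j-1}|+(|x_j-x_{j-1}|-\kappa_j)^+ .$$
Her final error $e_i=\beta_r-v_i^\ell$ therefore satisfies, by (1) and Minkowski's inequality,
$$\|e_i\|_2\le\|v_i^\ell-x_r\|_2+\sum_j\big\|(|x_j-x_{j-1}|-\kappa_j)^+\big\|_2\le\sqrt{10}\,D_r\Big(1+\sum_j\frac{D_r}{D_{j-1}}\Big)\le\sqrt{40}\,D_r .$$

The errors do not depend on base values. Conditional on effects and marks, $v_i^\ell-v_{i'}^\ell$ has density at most one. Bids can misrank $i$ and $i'$ only if $|v_i^\ell-v_{i'}^\ell|\le|e_i-e_{i'}|$. The loss is thus at most
$$\sum_{i<i'}\mathbb E(e_i-e_{i'})^2\le n\sum_i\mathbb Ee_i^2\le40n^2D_r^2 .$$

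*Rent.* Utility exceeds the second price benchmark by at most $B(\ell)+\max_i|e_i|$, and $\mathbb E\max_i|e_i|\le7\sqrt nD_r$. The expected number of $j$-marks is at most $4b/D_j^2$. Since $K_j\le8D_{j-1}\ln(D_{j-1}/D_r)$, the claim follows from $\mathbb EB(\ell)\le\sum_j8bK_j/D_j^2$. □

The bonus could instead be charged to the other agents, as in Pram and Schipper's mechanism. A truthful agent anticipates no charge at stage 0, and later the charge is sunk, so admissibility is unaffected.

## 4. Unavoidable Rents

**Definition 4 (Grid).** A *$(b,N)$-grid* in $L$ consists of chains $\underline\ell=g_{a,0}\lhd g_{a,1}\lhd\dots\lhd g_{a,N}$, for $a=1,\dots,b$, with the following property. For $x\in\{0,\dots,N\}^b$ and $\ell(x)=\bigvee_ag_{a,x_a}$, we have $g_{a,h}\trianglelefteq\ell(x)$ if and only if $h\le x_a$.

The lattice of Example 1 contains a $(b,N)$-grid. Every lattice of breadth $b$ contains a $(b,1)$-grid, since it has $b$ elements none of which lies below the join of the others.

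Given a grid, define the *grid environment* as follows. There is one contingency at each $g_{a,h}$ with $h\ge1$, and $s_c^2=1/(bN)$. Agent 2 has a standard normal base value and independent $\mathcal N(0,s_c^2)$ effects. All other agents have zero effects. Agent 1's base value $v$ is uniform on $[-4,4]$, and any further agents have base values uniform on $[-6,-5]$. Base values are independent of everything else, so Assumption 1 holds.

**Theorem 2.** *Consider an admissible mechanism with loss at most $\eta>0$ in the grid environment. Let*
$$1/3\ge D_0\ge\dots\ge D_p\ge1600p^2\sqrt\eta .$$
*Suppose that either the mechanism has $p\ge1$ rounds, or $p=1$ and $D_0=D_1$, in which case its rounds are unrestricted. Then its rent is at least*
$$\frac{bN}{120p^2}\,\min_{1\le j\le p}\frac{D_{j-1}}{\lceil4D_j^2N\rceil}-6 .$$

*Proof.* We consider profiles in which agent 1 has some level $\ell$ and everybody else starts at $\underline\ell$. Agents $3,\dots,n$ follow their prescribed strategies, and we absorb their types into the seed. No message in such a play exceeds level $\ell$.

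*Step 1: Consequences of dominance and small loss.* For a pure strategy $\tau$ of agent 2, let $U_\ell(v;\tau)$ and $q_\ell(v;\tau)$ be agent 1's expected utility and winning probability under her prescribed strategy. She can imitate any value $v'$ at any level $k\trianglelefteq\ell$. Hence
$$U_\ell(v;\tau)\ge U_k(v';\tau)+(v-v')q_k(v';\tau).$$
Taking $v'=v$, and separately $k=\ell$, gives
$$U_\ell(v;\tau)\ge U_k(v;\tau),\qquad U_\ell(4;\tau)-U_\ell(-4;\tau)=\int_{-4}^4q_\ell(v;\tau)\,dv.\tag{2}$$

Let $U_\ell(v)$ be her expected utility when agent 2's type is drawn from the prior and agent 2 follows the prescription. Put $H(\ell)=U_\ell(4)+U_\ell(-4)$. Participation gives $H\ge0$.

The function $U_\ell$ is nondecreasing and 1-Lipschitz, so $U_\ell(v)\ge H(\ell)/2-4$ on $[-4,4]$. Her expected benchmark payoff is at most $\mathbb E(v-v_2^\ell)^+<2$. Thus
$$\text{rent}\ \ge\ H(\ell)/2-6\quad\text{for every }\ell.\tag{3}$$

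Call the allocation *wrong* if agent 1 wins although $v<v_2^\ell$, or does not win although $v>v_2^\ell$. A wrong allocation loses at least $\min\{1,|v-v_2^\ell|\}$. Splitting at $|v-v_2^\ell|=z:=2\sqrt\eta\le1$ gives
$$\int_{-4}^4\Pr(\text{wrong}\mid v)\,dv\le2z+8\eta/z=8\sqrt\eta.\tag{4}$$

*Step 2: A rival who invents her type as she goes.* Let $W$ be a Brownian motion on $[0,1]$ with $W_0$ standard normal. Let $Z=(Z_c)$ be independent $\mathcal N(0,s_c^2)$ variables, independent of $W$ and the seed.

Define a strategy $\tau(W,Z)$ of agent 2 as follows. She ignores her true type and follows the prescription for an invented type with base value $W_0$. When her level rises from $m$ to $m'$, she sets
$$t_{2c}=Z_c+\frac1{|A|}\Big(W_{\mu(m')}-W_{\mu(m)}-\sum_{c'\in A}Z_{c'}\Big)\qquad\text{for }c\in A=C(m')\setminus C(m).$$
When play ends, complete her type to level $\ell$ by the same rule. Her invented value at level $\ell$ is then $W_{\mu(\ell)}$.

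Fix $v$. The past of the play determines $m'$, and it has used only the seed, $W$ up to time $\mu(m)$, and the $Z_c$ with $c\in C(m)$. The formula replaces the sum of fresh independent normal variables by an independent copy of that sum. So the new effects are conditionally independent $\mathcal N(0,s_c^2)$ variables. By induction on stages, the seed, the play and the invented type have the same joint law as under the prior and the prescribed strategies.

*Step 3: The rent forced by one concealment.* Fix $\ell$ and write $\theta=\mu(\ell)$. When agent 2 is at level $m$, call $\theta-\mu(m)$ the *residual*. For $k\trianglelefteq\ell$ and $D>0$ with $D^2\le\theta$, define two events.

- $F(D)$: play ends with residual at least $D^2$.
- $E(k,D)$: agent 2 moves from a level weakly below $k$, with residual at least $D^2$, to a level not weakly below $k$.

Consider the play against $\tau(W,Z)$ in which agent 1 has level $\ell$ and value $v=W_\theta$, an exact tie. Let $\nu(E)$ be the probability that $|W_\theta|\le4$ and $E$ occurs in this play. We claim that
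$$\nu(F(D))^2\le\frac{16\sqrt\eta}{D},\qquad H(\ell)-H(k)\ge\frac D2\,\nu(E(k,D))^2-8\sqrt\eta.\tag{5}$$

Put $\theta'=\theta-D^2$. Let $\mathcal G$ be generated by the seed, $Z$, and $W$ on $[0,\theta']$. Let $E$ be either of the two events, and write $E_v$ for its occurrence when agent 1 has the fixed value $v$. Then $E_v\in\mathcal G$, because $E$ is decided before agent 2 uses $W$ beyond time $\theta'$.

Let $\varphi$ and $\Phi$ be the standard normal density and distribution function, and put $\xi=(v-W_{\theta'})/D$. Define
$$\mathcal I(E)=\int_{-4}^4\mathbb E\big[1_{E_v}\Phi(-|\xi|)\big]dv .$$
Given $\mathcal G$, the variable $W_\theta$ is $\mathcal N(W_{\theta'},D^2)$, so
$$\nu(E)=\frac1D\int_{-4}^4\mathbb E\big[1_{E_v}\varphi(\xi)\big]dv .$$
The Mills ratio bound $\varphi(y)/\Phi(-y)\le1+y$ for $y\ge0$ (Birnbaum, 1942) gives $\int_{\mathbb R}\varphi(y)^2/\Phi(-|y|)\,dy<2$. By the Cauchy–Schwarz inequality,
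$$\nu(E)^2\le2\,\mathcal I(E)/D.\tag{6}$$

On $F(D)$ the winner is $\mathcal G$-measurable, so the allocation is wrong with conditional probability at least $\Phi(-|\xi|)$. By (4), $\mathcal I(F(D))\le8\sqrt\eta$. With (6), this proves the first claim.

Now take $E=E(k,D)$. Let $W'$ agree with $W$ up to time $\theta'$ and continue independently afterwards. Let $\tau'$ be the strategy that follows $\tau(W,Z)$, but uses $W'$ in place of $W$ from the disclosure that triggers $E$ onward. For each realization of $(W,W',Z)$, this is a pure strategy that does not depend on $v$.

If agent 1 has level $k$, the switch never occurs, and the play is that of $\tau(W,Z)$. If she has level $\ell$, the play is that of $\tau(\widetilde W,Z)$, where $\widetilde W=W'$ on $E_v$ and $\widetilde W=W$ otherwise. Since $E_v\in\mathcal G$, the seed, $Z$ and $\widetilde W$ have the same joint law as the seed, $Z$ and $W$. Step 2 therefore gives
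$$\mathbb E\,U_k(v;\tau')=U_k(v),\qquad\mathbb E\,U_\ell(v;\tau')=U_\ell(v).$$

Let $\Delta(v)=U_\ell(v;\tau')-U_k(v;\tau')$ and $\chi=-\operatorname{sign}(W'_\theta-W_{\theta'})$. By (2), $\Delta\ge0$ and
$$\Delta(4)+\Delta(-4)\ge\chi\big(\Delta(4)-\Delta(-4)\big)=\chi\int_{-4}^4\big(q_\ell(v;\tau')-q_k(v;\tau')\big)dv.\tag{7}$$
The sign $\chi$ has mean zero and is independent of the seed, $Z$ and $W$. So $\mathbb E[\chi q_k(v;\tau')]=0$. Moreover,
$$\mathbb E[\chi q_\ell(v;\tau')]\ge\mathbb E\big[\chi1\{v>\widetilde W_\theta\}\big]-\Pr(\text{wrong}\mid v).$$
The complement of $E_v$ contributes zero to the expectation on the right, by the same independence. On $E_v$, its conditional value given $\mathcal G$ is
$$-\int_{-\infty}^{\xi}\operatorname{sign}(y)\varphi(y)\,dy=\Phi(-|\xi|).$$
Taking expectations in (7) and using (4), we get $H(\ell)-H(k)\ge\mathcal I(E)-8\sqrt\eta$. With (6), this proves the second claim in (5).

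*Step 4: Descending the grid.* Let $\ell=\ell(x)$ and $J=\{a:x_a\ge N/2\}$, and suppose $|J|\ge b/2$. Then $\theta\ge1/4>D_0^2$. Put $h_j=\lceil4D_j^2N\rceil$. Since $4D_j^2<1/2$, we have $h_j\le x_a$ for $a\in J$. Let $k_{j,a}$ be the grid level obtained from $x$ by reducing coordinate $a$ by $h_j$.

We have $\Pr(|W_\theta|>4)<0.01$, and (5) gives $\nu(F(D_p))\le0.1$. So the plays ending with residual below $D_p^2$ have $\nu$-measure at least $0.8$.

In each such play, for some $j\in\{1,\dots,p\}$, a single disclosure takes the residual from at least $D_{j-1}^2$ to below $D_j^2$. If $p=1$ and $D_0=D_1$, take the disclosure that crosses this threshold. If the mechanism has $p$ rounds, take the first $j$ for which the residual after $j$ disclosures is below $D_j^2$.

After this disclosure agent 2 is unaware of fewer than $bND_j^2$ contingencies in $C(\ell)$. So fewer than $b/4\le|J|/2$ chains contain $h_j$ or more of them. For every other $a\in J$, her level is not weakly below $k_{j,a}$. She left the set of levels weakly below $k_{j,a}$ at this disclosure or earlier, hence from a residual of at least $D_{j-1}^2$. Thus $E(k_{j,a},D_{j-1})$ has occurred. Therefore
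$$\sum_{j=1}^p\sum_{a\in J}\nu\big(E(k_{j,a},D_{j-1})\big)\ge0.4\,|J|,$$
and some term is at least $0.4/p$. For that pair $(j,a)$, (5) yields
$$H(\ell)-H(k_{j,a})\ge\frac{0.08D_{j-1}}{p^2}-8\sqrt\eta\ge\frac{D_{j-1}}{15p^2}.$$

Start at $x=(N,\dots,N)$ and repeat this step until $|J|<b/2$. By then the sum of the coordinates has fallen by more than $bN/4$. Each step lowers that sum by some $h_j$ and lowers $H$ by at least $D_{j-1}/(15p^2)$. Since $H\ge0$,
$$H(\ell(N,\dots,N))\ge\frac{bN}{60p^2}\min_j\frac{D_{j-1}}{h_j}.$$
Inequality (3) completes the proof. □

## 5. Breadth and Rounds

For an environment, take the infimum of the rent over admissible $r$-round mechanisms with loss at most $\eta$. Let $R_r(L,\eta)$ be the supremum of this quantity over environments on $L$. Let $R_r(b,\eta)$ be the further supremum over finite lattices of breadth at most $b$. The subscript $\infty$ means that rounds are unrestricted. Put $\alpha_r=1/(2-2^{1-r})$.

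**Theorem 3.** *Fix $n\ge2$. There are constants $\gamma,\Gamma>0$, depending only on $n$, such that the following hold for sufficiently small $\eta>0$. The threshold for $\eta$ depends only on $n$ and, in (iii), on $r$.*

*(i) Every finite lattice $L$ of breadth $b$ satisfies*
$$b/360-6\le R_\infty(L,\eta)\le\Gamma b/\sqrt\eta .$$

*(ii) For every $b\ge1$,*
$$\gamma b/\sqrt\eta\le R_\infty(b,\eta)\le\Gamma b/\sqrt\eta ,$$
*and $O(\log(1/\eta))$ rounds attain the upper bound.*

*(iii) For every $b,r\ge1$,*
$$\gamma r^{-6}\,b\,\eta^{-\alpha_r}\le R_r(b,\eta)\le\Gamma\,b\,\eta^{-\alpha_r}\ln(1/\eta).$$

*Proof.* *Upper bounds.* For (i) and (ii), apply Theorem 1 with $D_j=2^{-j}$ and the least $r$ such that $40n^2D_r^2\le\eta$. The sum in that theorem is
$$\sum_j2^{j+1}(r-j+1)\ln2<6\cdot2^r,$$
and $2^r\le2n\sqrt{40/\eta}$.

For (iii), let $\Lambda=(40n^2/\eta)^{\alpha_r}$ and $D_j=\Lambda^{-(1-2^{-j})}$. Then $40n^2D_r^2=\eta$ and $D_{j-1}/D_j^2=\Lambda$. The condition $D_j\le D_{j-1}/2$ holds once $\Lambda\ge2^{2^r}$. Since $\ln(D_{j-1}/D_r)\le2^{1-j}\ln\Lambda$, the sum is at most $2\Lambda\ln\Lambda$.

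*Lower bounds.* For (i), apply Theorem 2 to a $(b,1)$-grid with $p=1$ and $D_0=D_1=1/3$.

For the other parts, use the lattice of Example 1 with $N\ge D_p^{-2}$. Then $\lceil4D_j^2N\rceil\le5D_j^2N$, so the rent is at least
$$\frac b{600p^2}\min_j\frac{D_{j-1}}{D_j^2}-6 .$$
For (ii), take $p=1$ and $D_0=D_1=1600\sqrt\eta$. For (iii), take
$$p=r,\qquad\Lambda=(4800r^2\sqrt\eta)^{-2\alpha_r},\qquad D_j=\tfrac13\Lambda^{-(1-2^{-j})}.$$
Then $D_r=1600r^2\sqrt\eta$, and every ratio equals $3\Lambda\ge3\cdot4800^{-2}r^{-4}\eta^{-\alpha_r}$. For small $\eta$, the subtracted constant is absorbed in $\gamma$. □

By (i), a family of lattices has uniformly bounded rents at a given small tolerance if and only if its breadth is bounded. By (ii), exact efficiency is incompatible with a uniform rent bound even on chains. To keep the rent bounded, the mediator must sometimes leave known and payoff-relevant contingencies out of the allocation decision.

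## 6. The Role of Dominance

The rival in Theorem 2 does not follow the prescription for any single type. Such behavior is disregarded by *ex-post equilibrium*, which requires the first part of Definition 1 only against the opponents' prescribed strategies. Under that weaker concept the rent can be smaller.

**Proposition 1.** *Fix $n$ and let $0<\eta\le1$. In every environment on a lattice of breadth at most $b$, there is a one-round mechanism with anticipated participation in which truth-telling is an ex-post equilibrium, the loss is at most $\eta$, and the rent is $O\big(\sqrt{b\ln(2b)/\eta}\big)$.*

*Proof.* Draw marks as in Section 3 with $r=1$ and $D_1^2=\eta/(40n^2)$. Write $M=M_1$ and $\rho=\rho_1$. Agents report levels $\ell_i'$ with join $\ell$. The mediator announces $\rho(\ell)$, and each agent reports her type at level $\ell_i'\vee\rho(\ell)$. Run a second price auction on the reported values.

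For $k\trianglelefteq\rho(\ell)$, let $P_i(k)$ be the highest reported value of an opponent $i'$ at level $\ell_{i'}'\vee k$. For such $k$ in $\rho(L)$, let $V_i(k)$ be the largest total variation of $P_i$ along a chain in $\rho(L)$ from $\underline\ell$ to $k$. Pay agent $i$ the additional amount $V_i(\rho(\ell))\ge0$.

Her type report does not affect this payment. Against truthful opponents, in the game she perceives, concealment changes the announcement from $\rho(\ell_i)$ to some $k\trianglelefteq\rho(\ell_i)$. It changes her price by at most $V_i(\rho(\ell_i))-V_i(k)$, which is what she forgoes. This gives equilibrium and participation. The loss bound follows from (1) as in Theorem 1.

To bound the payment, let $A_0=M\cap C(\ell)$ and $m=|A_0|$. For each nonempty $A\subseteq A_0$, fix a *basis*: at most $b$ of its members whose levels have the same join as those of $A$. Starting from $A_0$, repeatedly delete one member of the current basis. There are at most $b^m$ such deletion sequences.

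If $A\supsetneq M\cap C(k)$, some member of the basis of $A$ lies outside $C(k)$. Also, each $k\in\rho(L)$ is the join of the levels in $M\cap C(k)$. So every chain in $\rho(L)$ below $\rho(\ell)$ occurs among the joins along one deletion sequence.

Given the marks, an opponent's largest total variation is therefore bounded by the maximum of at most $(2b)^m$ signed sums of her effects. Each sum is sub-Gaussian with parameter at most one, so the expected maximum is at most $\sqrt{2m\ln(2b)}$. The variation of $P_i$ is at most the sum of the opponents' variations, and $\mathbb Em\le4b/D_1^2$. Jensen's inequality gives $\mathbb EV_i(\rho(\ell))\le n\sqrt{8b\ln(2b)}/D_1$. Bidding errors add at most $7\sqrt nD_1$. □

For large $b$ and small $\eta$, this one-round guarantee is better than any worst-case guarantee under dominance with any number of rounds. The extra rounds in Theorem 3 thus serve a specific purpose: they make it cheaper to protect a bidder against her rivals' reactions to what she reveals.

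## 7. Discussion

Our bounds concern expected performance under Assumption 1. We make no claim for systematically biased contingencies. The rates in Theorem 3(ii) and (iii) are worst cases over lattices of given breadth, and a particular lattice may be cheaper.

Participation is of the anticipated kind. After an unforeseen addendum, a binding cap can leave a winner paying more than her revised value. The lower bounds continue to hold under any stronger participation requirement, but we have not proved the upper bounds under one.

Three questions remain open. The first is the exact logarithmic factor for a fixed number of rounds. The second is the exact dependence on breadth under ex-post equilibrium, for which Proposition 1 is only an upper bound. The third is the extension to multidimensional valuations, where a bidder facing a revision cap need not have a dominant bid.
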